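\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\att}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\btw}[1]{[\att{between}{:}[#1]]}
\newcommand{\ALCHI}{\ensuremath{\mathcal{ALCHI}}}

\begin{document}

\title{Which Ground Temporally Attributed DL-Lite TBoxes Have Convex Geometric Models\\ for All Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Region-based knowledge graph embeddings interpret concepts and roles as convex sets. Call a TBox \emph{complete} if every ABox consistent with it has a convex geometric model. Earlier work gives sufficient syntactic conditions for completeness. We look for exact conditions in ground temporally attributed DL-Lite with role conjunction and role disjointness, over a finite signature of names that each carry one temporal attribute.
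We show that a TBox is complete, and stays so when unions of concepts are given names, if and only if its maximal types form a model whose roles are closed under maximum for some linear order. This criterion is \textsc{NExpTime}-complete, and it implies that every finite model has an exact convex representation. If the attributes \att{before}, \att{after} and \att{between} are not attached to roles, the criterion characterizes completeness itself. It is then $\Pi^p_2$-complete, and \textsc{coNP}-complete if these attributes are not used at all. If they may be attached to roles, completeness is undecidable, already over three time points.
\end{abstract}

\section{Introduction}

Region-based embeddings represent the individuals of a knowledge graph as vectors, and its concepts and roles as convex regions. An ontology then becomes a set of constraints on the regions. Guti\'errez-Basulto and Schockaert~\cite{GS} showed that, for quasi-chained rules, every finite model has an exact convex representation. Bourgaux, Ozaki and Pan~\cite{BOP} studied convex models for temporally attributed description logics (DLs)~\cite{OKR}, in which a fact may hold \att{during} an interval, or at an unknown moment \att{between} two dates. They found satisfiable DL-Lite ontologies with no convex model. They also proved that convex models exist if one forbids negative role inclusions, temporal attributes on roles, and the attributes \att{before}, \att{after} and \att{between}.

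This leaves open which TBoxes are in fact compatible with convexity. A TBox is usually fixed while the data changes, so we ask whether \emph{every} ABox consistent with it has a convex model. Such a TBox is called \emph{complete}. The attribute \att{between} suggests a second question, because it can name a union of concepts, which then has to be convex. A TBox that is complete however many unions are named is called \emph{robustly complete}.

We work with ground TBoxes over a finite signature of names, each carrying one temporal attribute. In this setting we prove the following.
\begin{itemize}
\item A TBox is robustly complete iff its maximal types form a model whose roles are max-closed for some linear order. Equivalently, each of its finite models has an exact convex representation with convex unions. We determine the optimal dimension, and obtain an analogous criterion for \ALCHI.
\item If \att{before}, \att{after} and \att{between} are not attached to roles, completeness and robust completeness coincide, and the order plays no part. In particular, these attributes need not be forbidden on concepts.
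\item Both problems have the complexity shown below. Asking for more convexity thus turns an undecidable problem into a decidable one.
\end{itemize}
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
\att{before}, \att{after}, \att{between} & completeness & robust completeness\\
\hline
not used & \textsc{coNP}-complete & \textsc{coNP}-complete\\
on concepts only & $\Pi^p_2$-complete & $\Pi^p_2$-complete\\
on concepts and roles & undecidable & \textsc{NExpTime}-complete\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:def} fixes the logic and its geometric models, and Section~\ref{sec:main} gives the characterization. Sections~\ref{sec:horn} and~\ref{sec:unc} treat roles without and with temporal uncertainty. Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:concl} concludes. The appendix contains the full proofs.

\section{Geometric Models for Temporally Attributed DLs}\label{sec:def}

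\subsection{Temporally Attributed DLs}

\noindent\textbf{Syntax.}
The \emph{temporal domain} $\TT$ is $\mathbb{N}$ or $\{0,\dots,K\}$ with $K\geq1$. A \emph{specifier} $S$ is one of the expressions below, where $k\leq\ell$ are in $\TT$. Each determines an interval $I_S\subseteq\TT$.
\begin{center}
\begin{tabular}{l@{\quad}l@{\qquad}l@{\quad}l}
\hline
\emph{universal} & $I_S$ & \emph{existential} & $I_S$\\
\hline
$[\att{time}{:}k]$ & $\{k\}$ & & \\
$[\att{until}{:}k]$ & $\{j\mid j\leq k\}$ & $[\att{before}{:}k]$ & $\{j\mid j<k\}$\\
$[\att{since}{:}k]$ & $\{j\mid j\geq k\}$ & $[\att{after}{:}k]$ & $\{j\mid j>k\}$\\
$[\att{during}{:}[k,\ell]]$ & $\{k,\dots,\ell\}$ & $\btw{k,\ell}$ & $\{k,\dots,\ell\}$\\
\hline
\end{tabular}
\end{center}
An \emph{annotated name} is an expression $N@S$, where $N$ is a concept or role name. We write $N@k$ for the \emph{snapshot} $N@[\att{time}{:}k]$, and just $N$ for $N@0$.

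A \emph{signature} $\Sigma=\Sigma_C\cup\Sigma_R$ is a finite set of annotated concept and role names. A \emph{role} is a member of $\Sigma_R$ or its inverse, with $(P^-)^-=P$. A \emph{basic concept} is a member of $\Sigma_C$, or $\exists P$ for a role $P$. A \emph{TBox} $\T$ is a finite set of inclusions
\[
B_1\sqcap\dots\sqcap B_k\sqsubseteq C \qquad\text{and}\qquad P_1\sqcap\dots\sqcap P_k\sqsubseteq Q \qquad (k\geq 1).
\]
Here the $B_i$ are basic concepts, $C$ is a basic concept or $\bot$, the $P_i$ are roles, and $Q$ is a role or $\bot$. An \emph{ABox} is a finite set of assertions $B(a)$ and $P(a,b)$ with $B\in\Sigma_C$ and $P\in\Sigma_R$.

A TBox always comes with $\TT$ and $\Sigma$, and $\Sigma$ may contain annotated names that occur in no axiom. Both are part of the input of decision problems, with numbers in binary.

This language is the ground fragment of the logic of~\cite{BOP} in which specifiers are closed and consist of one temporal attribute, extended with role conjunction. We do not treat variables, open specifiers or non-temporal attributes.

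\medskip\noindent\textbf{Semantics.}
A \emph{trace} is a subset $\tau$ of $\TT$. It satisfies a universal specifier $S$ if $I_S\subseteq\tau$, and an existential one if $I_S\cap\tau\neq\emptyset$. Satisfaction is monotone in $\tau$, and the empty trace satisfies no specifier.

An \emph{interpretation} $\I$ has a non-empty domain $\Delta^\I$ and maps individual names into it. It gives every element a trace for each concept name, and every ordered pair of elements a trace for each role name. The extension of $N@S$ consists of the elements, or pairs, whose trace for $N$ satisfies $S$. The other constructors and the axioms have their usual meaning. An ABox $\A$ is \emph{consistent} with $\T$ if $\T\cup\A$ has a model.

\subsection{Geometric Models}

A geometric interpretation $\eta$ is an interpretation with domain $\RR^m$. We write $\eta(B)$ and $\eta(P)$ for extensions, and view pairs as points of $\RR^{2m}$. By~\cite[Theorem~3]{BOP}, nothing is lost by using concatenation instead of another linear pairing.

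\begin{definition}[Convex Model]
A geometric interpretation is \emph{convex} if every member of $\Sigma$ has a convex extension. It is \emph{union-convex} if, in addition, every union of conjunctions of basic concepts has a convex extension.
\end{definition}

If $\TT$ is finite, one may put all annotated versions of the relevant names in $\Sigma$. All of them then have to be convex, as in~\cite{BOP}.

\begin{definition}[Completeness]
A TBox $\T$ is \emph{complete} if $\T\cup\A$ has a convex model for every ABox $\A$ consistent with $\T$. It is \emph{robustly complete} if the model can always be chosen union-convex.
\end{definition}

Let $K_0$ and $K_1$ be conjunctions of basic concepts. To \emph{name their union} is to take a fresh concept name $X$, add inclusions expressing $X@0\equiv K_0$ and $X@1\equiv K_1$ to $\T$, and add $X@0$, $X@1$ and $X@\btw{0,1}$ to $\Sigma$. This places no logical constraint on the old names.

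\section{Completeness and Convex Geometric Models}\label{sec:main}

In an interpretation, $\tp(x)$ is the set of basic concepts that hold at $x$, and $\tp(x,y)$ is the set of roles that hold at $(x,y)$. A \emph{type} of $\T$ is a set $\tp(x)$, for an element $x$ of some model of $\T$. We denote by $M$ the set of types that are maximal under inclusion.

A subset $\Gamma$ of $\Sigma_C$ (or of $\Sigma_R$) is \emph{temporally consistent} if some choice of one trace per name makes exactly the members of $\Gamma$ true. For a set $e$ of roles, let $e^-=\{P^-\mid P\in e\}$. We call $e$ \emph{admissible} if
\begin{itemize}
\item both $e$ and $e^-$ satisfy the role inclusions of $\T$, read propositionally, and
\item both $e\cap\Sigma_R$ and $e^-\cap\Sigma_R$ are temporally consistent.
\end{itemize}
We say that $e$ \emph{fits} $(s,t)$ if $\exists P\in s$ and $\exists P^-\in t$ for all $P\in e$. For $s,t\in M$, let
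\[
\rho(s,t)=\bigcup\{e\mid e\text{ is admissible and fits }(s,t)\},\qquad
P^M=\{(s,t)\mid P\in\rho(s,t)\}.
\]

\begin{definition}[Mergeable and Ordered TBoxes]
$\T$ is \emph{mergeable} if $\rho(s,t)$ is admissible for all $s,t\in M$. It is \emph{ordered} if there is a linear order on $M$ for which every $P^M$ is \emph{max-closed}:
\[
(s,t),(s',t')\in P^M \quad\text{implies}\quad (\max(s,s'),\max(t,t'))\in P^M .
\]
\end{definition}

Mergeability says that all edges allowed between two maximal types can be present at once. In that case $M$ itself, with the relations $P^M$, is a model of $\T$. Convexity forces this, and a single ABox detects it.

\begin{proposition}\label{prop:test}
For every TBox $\T$ there is an ABox $\A_\T$, consistent with $\T$, such that $\T$ is complete iff $\T\cup\A_\T$ has a convex model. If $\T$ is complete, then it is mergeable, and consistency with $\T$ is decidable in polynomial time in the size of the ABox.
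\end{proposition}
\begin{proof}[Sketch]
The ABox has many copies of each maximal type, and realizes each allowed edge as a perfect matching between copies. In a convex model, all these edges hold between the centroids of the copies.
\end{proof}

Our main result follows. An \emph{exact representation} of $\I$ in $\eta$ is an injection of $\Delta^\I$ into $\RR^m$ that leaves all sets $\tp(x)$ and $\tp(x,y)$ unchanged.

\begin{theorem}\label{thm:order}
For every TBox $\T$, the following are equivalent.
\begin{enumerate}
\item $\T$ is robustly complete.
\item Every TBox obtained from $\T$ by naming finitely many unions is complete.
\item Every finite model of $\T$ has an exact representation in a union-convex model of $\T$.
\item $\T$ is mergeable and ordered.
\end{enumerate}
If they hold, one union-convex model of dimension $|M|-1$ serves all consistent ABoxes, with only the vectors of the individuals changing. No union-convex model of $\T\cup\A_\T$ has smaller dimension.
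\end{theorem}
\begin{proof}[Sketch]
When unions are convex, the midpoint of two centroids has the type of one of them. This defines a tournament on $M$. It is transitive because the medians of a triangle meet. Conversely, we place $M$ on the vertices of a simplex and give each point the type of the largest vertex in its support.
\end{proof}

The same argument applies to the atemporal DL \ALCHI, where negation is set complement. For an \ALCHI\ TBox, the \emph{full type} of an element is the set of subconcepts of the TBox that it satisfies.

\begin{theorem}\label{thm:alc}
Let $\T$ be an \ALCHI\ TBox, and let ABoxes assert its role names, its subconcepts and their negations. The following are equivalent.
\begin{enumerate}
\item For every ABox $\A$ consistent with $\T$, some model of $\T\cup\A$ has a convex domain in some $\RR^m$ and makes all roles and all \ALCHI\ concepts convex.
\item The full types realized in models of $\T$ can be linearly ordered so that, for each role name $R$, the set of pairs of full types realized on $R$-edges is max-closed.
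\end{enumerate}
\end{theorem}

\section{Roles without Temporal Uncertainty}\label{sec:horn}

We now exclude existential specifiers on roles. Universal specifiers on roles, role conjunction and role disjointness remain available, and concepts are unrestricted.

\begin{theorem}\label{thm:horn}
Suppose that $\Sigma_R$ has no existential specifier. Then
\[
\rho(s,t)=\{P\mid \exists P\in s\text{ and }\exists P^-\in t\}\qquad\text{for all } s,t\in M,
\]
and $\T$ is complete iff it is robustly complete iff it is mergeable.

Suppose further that $\Sigma_C$ has no existential specifier and that $\T$ is mergeable. Then one convex model of dimension $|\Sigma_C|+2|\Sigma_R|$ serves all consistent ABoxes. Its basic concepts are faces of one $0/1$-polytope, and its roles are products of two such faces.
\end{theorem}
\begin{proof}[Sketch]
Admissible sets are now closed under intersection. This makes each $P^M$ a Cartesian product, and a product is max-closed for every order.
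\end{proof}

In our setting, the ban on \att{before}, \att{after} and \att{between} in~\cite[Theorem~12]{BOP} can therefore be lifted for concepts.

\begin{corollary}\label{cor:free}
Suppose that $\Sigma_R$ contains only snapshots, and that every role inclusion has the form $P\sqsubseteq Q$ with $P$ and $Q$ roles. Then $\T$ is robustly complete, whatever specifiers are attached to concepts.
\end{corollary}

Intervals on roles, which cause the failure in~\cite[Example~10]{BOP}, may or may not be harmless.

\begin{example}
Let $D=R@[\att{during}{:}[0,1]]$, $\Sigma=\{A,B,R@0,R@1,D\}$ and
\[
\T=\{\exists D\sqsubseteq A,\ A\sqcap B\sqsubseteq\bot\}.
\]
Every maximal type contains $\exists P^-$ for all $P\in\Sigma_R$. The maximal type $s$ with $B\in s$ contains $\exists R@0$ and $\exists R@1$, but not $\exists D$. So $\rho(s,s)$ is not admissible, and $\T$ is not complete. Adding $\exists R@0\sqcap\exists R@1\sqcap B\sqsubseteq\bot$ splits $s$ into two types, one for each snapshot of $R$. The larger TBox is mergeable, hence complete.\hfill$\triangleleft$
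\end{example}

\begin{theorem}\label{thm:ph}
Completeness is $\Pi^p_2$-complete for TBoxes with no existential specifier in $\Sigma_R$, and \textsc{coNP}-complete for TBoxes with no existential specifier in $\Sigma$.
\end{theorem}

\section{Adding Temporal Uncertainty on Roles}\label{sec:unc}

With \att{between} on roles, the two notions of completeness differ.

\begin{example}\label{ex:sign}
Consider the following inclusions, for all distinct $k,\ell\in\{0,1,2\}$, with $\Sigma$ the set of annotated names occurring in them:
\begin{gather*}
W\sqsubseteq U@\btw{0,2},\qquad C@k\sqcap C@\ell\sqsubseteq\bot,\\
\exists U@k\sqsubseteq C@k,\qquad \exists (U@k)^-\sqsubseteq C@(2-k).
\end{gather*}
On the real line, interpret $C@0$, $C@1$ and $C@2$ as the negative numbers, zero and the positive numbers. Let $W$ consist of all pairs $(x,-x)$, and $U@k$ of those with $x$ in $C@k$. This is a convex model, and every consistent ABox can be placed on the points $-1,0,1$. So the TBox is complete.

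It has three maximal types $s_0,s_1,s_2$, and $W^M=\{(s_0,s_2),(s_1,s_1),(s_2,s_0)\}$. This relation is max-closed for no order, so the TBox is not robustly complete.\hfill$\triangleleft$
\end{example}

\begin{theorem}\label{thm:nexp}
Robust completeness is \textsc{NExpTime}-complete.
\end{theorem}

\begin{theorem}\label{thm:undec}
Completeness is undecidable for $\TT=\{0,1,2\}$. This holds both when $\Sigma$ is the set of annotated names occurring in the TBox, and when it contains all annotated versions of the names of the TBox.
\end{theorem}
\begin{proof}[Sketch]
With the assertions $W(a,b)$ and $W(b,a)$, Example~\ref{ex:sign} forces the midpoint of $a$ and $b$ into $C@1$. From midpoints we construct rational polytopes, and with these we simulate a probabilistic automaton. If the automaton accepts a word, a particular consistent ABox has no convex model. Otherwise, additional disjointness axioms ensure that every consistent ABox has one.
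\end{proof}

\section{Related Work}\label{sec:rel}

\noindent\textbf{Convex Embeddings.}
The closest results are the sufficient conditions and the counterexamples of~\cite{GS,BOP}. Our centroid argument generalizes their midpoint counterexamples, and Item~3 of Theorem~\ref{thm:order} is modelled on Proposition~3 of~\cite{GS}. The positive result of~\cite{BOP} is stated for ontologies with variables and non-temporal attributes, so Corollary~\ref{cor:free} does not contain it.

Bourgaux et al.~\cite{KR24} define completeness of an embedding method for a whole language. We apply the notion to a single TBox. Lacerda et al.~\cite{LOG} obtain faithful models of normalized $\mathcal{ELH}$ from convex hulls of $0/1$-vectors, a device we use in Theorem~\ref{thm:horn}. Louren\c{c}o et al.~\cite{BoxLitE} compute faithful embeddings by convex optimization. Cone models~\cite{OLW} handle negation by replacing the complement with the polar cone, and have a temporal extension~\cite{Leem}. Franke and Muthiah~\cite{FM} show that every binary code is realized by convex sets, which need not be open or closed. Our simplex construction extends theirs to roles.

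\medskip\noindent\textbf{Types and Constraint Satisfaction.}
Finite structures built from types are the standard link between DLs and constraint satisfaction~\cite{BCLW}. Max-closed relations are due to Jeavons and Cooper~\cite{JC}. Theorems~\ref{thm:order} and~\ref{thm:alc} show that convexity of unions forces them. The linear program behind Proposition~\ref{prop:test} is the basic relaxation studied in~\cite{KOTYZ}. Classical reasoning in DL-Lite with Horn and Boolean role inclusions is investigated in~\cite{KRWZ}. The $\Pi^p_2$ lower bound is in the spirit of those for minimal models~\cite{EG}.

\medskip\noindent\textbf{Convex Invariants.}
Theorem~\ref{thm:undec} combines classical constructions in the style of von Staudt with the emptiness problem for probabilistic automata~\cite{Paz,Rote}. One region acts as a convex inductive invariant. Monniaux~\cite{Mon} proves undecidability for the related problem of finding polyhedral invariants of linear programs. There the linear maps are given, whereas here a TBox has to enforce them and remain compatible with all data.

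\section{Conclusion}\label{sec:concl}

For ground temporally attributed DL-Lite over a finite signature, we characterized robust completeness by a condition on maximal types. The same condition characterizes completeness when roles carry no temporal uncertainty. With such uncertainty, no decidable characterization of completeness exists. The regions we construct are in general not closed, although polytopes suffice for completeness when there are no existential specifiers. Extending the classification to variables and open specifiers remains to be done.

\appendix

\section{Proof of Proposition~\ref{prop:test}}

In any model of $\T$, the set $\tp(x,y)$ is admissible, and it fits every pair $(s,t)$ with $s\supseteq\tp(x)$ and $t\supseteq\tp(y)$. Call a map $h$ from the domain of the model to $M$ a \emph{rounding} if $\tp(x)\subseteq h(x)$ for all $x$. Roundings exist, and each of them satisfies
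\begin{equation}\label{eq:hom}
\tp(x,y)\subseteq\rho(h(x),h(y)).
\end{equation}
A set $e$ is admissible and fits $(s,t)$ iff $e^-$ is admissible and fits $(t,s)$. Hence $\rho(t,s)=\rho(s,t)^-$.

A non-empty family $\Theta$ of sets of basic concepts is \emph{supported} if, for every $s\in\Theta$:
\begin{itemize}
\item $s$ satisfies the concept inclusions of $\T$, and $s\cap\Sigma_C$ is temporally consistent;
\item for each $\exists P\in s$, there are $t\in\Theta$ and an admissible $e\ni P$ that fits $(s,t)$.
\end{itemize}
The types occurring in a model form a supported family. The family $M$ is supported too, since enlarging $t$ preserves fitting.

\begin{lemma}\label{lem:circ}
For every supported $\Theta$, there is a finite model $\J_\Theta$ of $\T$ whose types are exactly the members of $\Theta$.
\end{lemma}
\begin{proof}
Number from $1$ to $n$ the triples $(s,t,e)$ such that $s,t\in\Theta$ and $e$ is admissible and fits $(s,t)$. The domain of $\J_\Theta$ is $\Theta\times\mathbb{Z}_{2n+1}$. Give $(s,i)$ concept traces that realize $s\cap\Sigma_C$.

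If $(s,t,e)$ has number $d$, then for every $i$ give the pair $((s,i),(t,i+d))$ role traces that realize $e\cap\Sigma_R$. Give the reverse pair traces that realize $e^-\cap\Sigma_R$. All other traces are empty. The residues $\pm1,\dots,\pm n$ are distinct and non-zero, so no pair is treated twice.

The set of roles at each pair is admissible, so the role inclusions hold. By fitting, $\exists P$ holds at $(s,i)$ only if $\exists P\in s$. The converse holds because $\Theta$ is supported. Thus $\tp((s,i))=s$, and the concept inclusions hold.\qed
\end{proof}

Let $\A_\T$ be the set of all assertions true in $\J_M$, with the elements used as individual names. It is consistent with $\T$.

\begin{lemma}\label{lem:centroid}
Let $\eta$ be a convex model of $\T\cup\A_\T$. For $s\in M$, let $c_s$ be the mean of the vectors $\eta((s,i))$ over all $i$. Then $\tp(c_s)=s$ and $\tp(c_s,c_t)=\rho(s,t)$ for all $s,t\in M$.
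\end{lemma}
\begin{proof}
All roles are convex, and so are all basic concepts, since $\eta(\exists P)$ is a projection of $\eta(P)$. The ABox puts each $\eta((s,i))$ in every basic concept of $s$. Hence $\tp(c_s)\supseteq s$, and equality follows from maximality.

Let $(s,t,e)$ be the triple with number $d$. Then $(c_s,c_t)$ is the mean of the pairs $(\eta((s,i)),\eta((t,i+d)))$, each of which satisfies all roles in $e$. So $e\subseteq\tp(c_s,c_t)$, and therefore $\rho(s,t)\subseteq\tp(c_s,c_t)$. The converse inclusion is~\eqref{eq:hom}.\qed
\end{proof}

We can now prove the proposition. If $\T$ is complete, then $\T\cup\A_\T$ has a convex model $\eta$. Lemma~\ref{lem:centroid} shows that each $\rho(s,t)$ is admissible, so $\T$ is mergeable.

Conversely, suppose that such an $\eta$ exists. Let $\I$ be a model of $\T\cup\A$, with rounding $h$, and place each individual $a$ at $c_{h(a^\I)}$. By~\eqref{eq:hom} and Lemma~\ref{lem:centroid}, this makes $\eta$ a model of $\A$. So $\T$ is complete.

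For the last claim, consider the following linear program. It asks, for each individual $a$ of $\A$, for a probability distribution $\mu_a$ on those $s\in M$ that contain all concepts asserted for $a$. For each assertion $P(a,b)$, it asks for a distribution on $P^M$ with marginals $\mu_a$ and $\mu_b$. A rounding of a model gives a solution. Conversely, given a solution, placing $a$ at $\sum_s\mu_a(s)c_s$ satisfies $\A$ in $\eta$, by convexity.\qed

\section{Proofs of Theorems~\ref{thm:order} and~\ref{thm:alc}}

\noindent\textbf{Each of Items 1--3 implies Item 4.}
In a geometric model, let $X_s=\{x\mid\tp(x)=s\}$ for $s\in M$. These sets are pairwise disjoint. If $|M|\geq2$, each $s\in M$ is non-empty, and by maximality $X_s$ is the extension of the conjunction of $s$.

Each of the three items gives a convex model $\eta$ of $\T\cup\A_\T$ in which $X_s\cup X_t$ is convex for all $s\neq t$. For Item~1 this is immediate. For Item~2, name all these unions; $\A_\T$ remains consistent. For Item~3, represent $\J_M$. By Lemma~\ref{lem:centroid}, $\T$ is mergeable.

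Let $m_{st}=(c_s+c_t)/2$. For $s\neq t$, this point lies in exactly one of $X_s$ and $X_t$. Write $s<t$ if it lies in $X_t$. Suppose that $r<s<t<r$, and consider
\[
g=\tfrac13(c_r+c_s+c_t)=\tfrac23m_{rs}+\tfrac13c_t=\tfrac23m_{st}+\tfrac13c_r=\tfrac23m_{tr}+\tfrac13c_s .
\]
The last three expressions put $g$ in $X_s\cup X_t$, in $X_t\cup X_r$ and in $X_r\cup X_s$. These sets have no common point. So $<$ is a tournament without a 3-cycle, that is, a linear order. Moreover $\tp(m_{st})=\max(s,t)$ for all $s,t$.

Let $(s,t),(s',t')\in P^M$. By Lemma~\ref{lem:centroid} and convexity, $(m_{ss'},m_{tt'})\in\eta(P)$. By~\eqref{eq:hom}, $(\max(s,s'),\max(t,t'))\in P^M$. Hence $\T$ is ordered.

\medskip\noindent\textbf{The model $\M$.}
Let $\T$ be mergeable. Give each $s\in M$ traces that realize $s\cap\Sigma_C$, and each $(s,t)\in M^2$ traces that realize $\rho(s,t)\cap\Sigma_R$. Since $\rho(t,s)=\rho(s,t)^-$, we get $\tp(s,t)=\rho(s,t)$. By fitting, and since $M$ is supported, we get $\tp(s)=s$. This defines a model $\M$ of $\T$.

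\medskip\noindent\textbf{Item 4 implies Item 3.}
Let $\I$ be a finite model with rounding $h$. Let $V$ be the disjoint union of $\Delta^\I$ and $M$, and extend $h$ by the identity on $M$. Order $V$ linearly so that $h$ is monotone.

Identify $V$ with the vertices of a simplex in $\RR^{|V|-1}$, and call the vertices from $\Delta^\I$ \emph{old}. For a point $x$ of the simplex, let $\hat x$ be the largest vertex at which $x$ has a positive barycentric coordinate. Then
\begin{equation}\label{eq:max}
z=\theta x+(1-\theta)y\ \text{ with } 0<\theta<1\quad\text{implies}\quad \hat z=\max(\hat x,\hat y).
\end{equation}
Define $\eta$ as follows.
\begin{itemize}
\item An old point has its concept traces from $\I$. Any other point $x$ of the simplex has those of $h(\hat x)$ in $\M$.
\item If $x,y$ are in the simplex and neither is old, $(x,y)$ has the role traces of $(h(\hat x),h(\hat y))$ in $\M$.
\item If $x$ or $y$ is old, and both $\hat x$ and $\hat y$ are old, $(x,y)$ has the role traces of $(\hat x,\hat y)$ in $\I$.
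\item All remaining traces are empty, including those outside the simplex.
\end{itemize}

\emph{$\eta$ is a model.} Each $\tp(x,y)$ is empty or occurs in $\I$ or $\M$, so the role inclusions hold. By the definition and~\eqref{eq:hom},
\begin{equation}\label{eq:proj}
(x,y)\in\eta(P)\quad\text{implies}\quad(h(\hat x),h(\hat y))\in P^M .
\end{equation}
An old point has a $P$-successor in $\eta$ iff it has one in $\I$. So old points keep their types, and so do pairs of old points. Let $x$ be any other point of the simplex. If it has a $P$-successor, then $\exists P\in h(\hat x)$ by~\eqref{eq:proj}. If $\exists P\in h(\hat x)$, then some vertex from $M$ is a $P$-successor of $x$. Hence $\tp(x)=h(\hat x)$. Points outside the simplex have the empty type. So $\eta$ is a model of $\T$, and it represents $\I$ exactly.

\emph{Unions of conjunctions are convex.} Let $z$ lie strictly between distinct points $x$ and $y$ of the simplex. Then $z$ is not a vertex, so $\tp(z)=h(\hat z)$. By~\eqref{eq:max}, this type contains $\tp(x)$ or $\tp(y)$. Thus every union of conjunctions that contains $x$ and $y$ contains $z$.

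\emph{Roles are convex.} Let $(x,y),(x',y')\in\eta(P)$, and let $(u,v)$ be a convex combination of them with positive weights. If neither $u$ nor $v$ is old, then
\[
(h(\hat u),h(\hat v))=\bigl(\max(h(\hat x),h(\hat x')),\ \max(h(\hat y),h(\hat y'))\bigr).
\]
This pair is in $P^M$ by~\eqref{eq:proj} and max-closure, so $(u,v)\in\eta(P)$. If $u$ is old, then $x=x'=u$, because $u$ is a vertex. Since $\hat v\in\{\hat y,\hat y'\}$, the pair $(u,v)$ satisfies the same roles as $(x,y)$ or as $(x',y')$. The case where $v$ is old is symmetric.

\medskip\noindent\textbf{Item 4 implies Items 1 and 2.}
Carry out the same construction with no old points. It gives a union-convex model of dimension $|M|-1$ whose vertices form a copy of $\M$. Given any model $\I$ of $\T\cup\A$ with rounding $h$, place each individual $a$ at the vertex $h(a^\I)$. By~\eqref{eq:hom}, this satisfies $\A$.

If unions have been named, interpret the new names by their definitions. They are unions of conjunctions, so they are convex, and assertions about them are preserved by $h$.

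\medskip\noindent\textbf{The dimension is optimal.}
Suppose that $\T\cup\A_\T$ has a union-convex model in $\RR^m$ with $|M|\geq m+2$. By Radon's theorem, $M$ splits into two parts whose sets of centroids have intersecting convex hulls. The unions of the $X_s$ over the two parts are convex and disjoint, and they contain these hulls. This is a contradiction.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:alc}.}
We may assume that $\T$ is satisfiable. Let $M$ now be the set of realized full types, and $R^M$ the set of pairs realized on $R$-edges. By the standard filtration argument, these form a model $\M$ of $\T$ in which each $s$ has full type $s$.

Assume Item~1, and apply it to the ABox of all permitted assertions true in $\M$. Let $c_s$ be the vector of the individual $s$, and $X_s$ the set of points of full type $s$. Then $c_s\in X_s$, and $(c_s,c_t)$ is an $R$-edge whenever $(s,t)\in R^M$. Each $X_s\cup X_t$ is the extension of a concept, so it is convex. The midpoint argument above now gives a linear order for which each $R^M$ is max-closed.

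Assume Item~2, and take as domain the simplex with vertex set $M$. Let a concept name hold at $x$ iff it holds at $\hat x$ in $\M$, and let $R$ hold at $(x,y)$ iff $(\hat x,\hat y)\in R^M$. The map $x\mapsto\hat x$ is onto $M$. By induction, any concept holds at $x$ iff it holds at $\hat x$ in $\M$, so we have a model of $\T$. By~\eqref{eq:max} and max-closure, all concepts and roles are convex. To satisfy a consistent ABox, take a model of it and $\T$, and place each individual at the vertex given by its full type.\qed

\section{Proofs of Theorem~\ref{thm:horn} and Corollary~\ref{cor:free}}

An intersection of traces satisfies a universal specifier iff each of the traces does. Since role inclusions are Horn clauses, admissible sets are closed under intersection.

Let $s,t$ be any types with $\exists P\in s$ and $\exists P^-\in t$. A $P$-edge leaving an element of type $s$ gives an admissible $e\ni P$ with $\exists Q\in s$ for all $Q\in e$. A $P$-edge entering an element of type $t$ gives an admissible $e'\ni P$ with $\exists Q^-\in t$ for all $Q\in e'$. Hence
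\begin{equation}\label{eq:rect}
e\cap e'\text{ is admissible, contains $P$, and fits }(s,t).
\end{equation}
This proves the formula for $\rho$, as the other inclusion holds by definition. So $P^M$ is a product, and is max-closed for every order. By Theorem~\ref{thm:order}, mergeability implies robust completeness. This implies completeness, which implies mergeability by Proposition~\ref{prop:test}.

Now let all specifiers be universal and $\T$ mergeable. Use one coordinate for each basic concept, and let $\Pi$ be the convex hull of the characteristic vectors of the types in $M$. Write each $x\in\Pi$ as a convex combination of these vectors, and let $\sigma(x)\subseteq M$ be the set of types with positive weight. Then $x_B=1$ iff $B$ belongs to every type in $\sigma(x)$.

For each concept name, give $x\in\Pi$ the intersection of the traces in $\M$ of the members of $\sigma(x)$. For each role name, give $(x,y)\in\Pi^2$ the intersection of the traces of the members of $\sigma(x)\times\sigma(y)$. All other traces are empty. Let $F_B$ be the face $\{x\in\Pi\mid x_B=1\}$. Then $\eta(B)=F_B$ for $B\in\Sigma_C$, and the formula for $\rho$ gives $\eta(P)=F_{\exists P}\times F_{\exists P^-}$. If $F_{\exists P}$ is non-empty, so is $F_{\exists P^-}$, and hence $\eta(\exists P)=F_{\exists P}$.

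Thus each $\tp(x)$ and each $\tp(x,y)$ is empty or an intersection of such sets from $\M$. All inclusions are Horn clauses, so $\eta$ is a model of $\T$. Its vertices form a copy of $\M$, on which every consistent ABox can be placed by rounding.

For the corollary, every set of snapshots is temporally consistent. If $P\sqsubseteq Q$ is in $\T$ and $P\in\rho(s,t)$, then $\exists Q\in s$ and $\exists Q^-\in t$, so $Q\in\rho(s,t)$. The same holds for $\rho(s,t)^-=\rho(t,s)$. Hence $\T$ is mergeable.\qed

\section{Proof of Theorem~\ref{thm:ph}}

\noindent\textbf{Upper bounds.}
Temporal consistency is in NP. By monotonicity, a witnessing trace can be reduced to the intervals of the true universal specifiers, plus one point for each true existential specifier. If $\TT=\mathbb{N}$, a point beyond the largest number $k$ in $\Sigma$ can be replaced by $k+1$.

With universal specifiers only, temporal consistency of $\Gamma$ amounts to a \emph{covering rule}: if $N@S\in\Sigma$ and $I_S$ is covered by the intervals of the members of $\Gamma$ with name $N$, then $N@S\in\Gamma$. So admissibility is decidable in polynomial time. Forward chaining also computes the least admissible set $e_P$ containing $P$, or finds that there is none.

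Being a type is in NP. By Lemma~\ref{lem:circ}, it suffices to guess a small supported family containing the given set, with the traces and admissible sets that witness this. If $s$ is a type, such a family exists by~\eqref{eq:rect}: take $s$ and, for each $\exists P$ that occurs in some type, one type containing it.

To refute mergeability, we guess types $s,t$ with their certificates, and check with an NP oracle that neither is properly contained in a type. We then check that $\rho(s,t)$, given by Theorem~\ref{thm:horn}, is not admissible. So completeness is in $\Pi^p_2$.

Suppose that $\Sigma$ has no existential specifier. Let $\mathsf{cl}(s)$ be the closure of $s$ under the concept inclusions, the covering rule, and the rules $\exists P\to\exists Q$ for $Q\in e_P$. Mark each role $P$ for which $e_P$ does not exist. Then repeatedly mark $P$ if $\mathsf{cl}(\{\exists P^-\})$ contains $\bot$ or some $\exists Q$ with $Q$ marked.

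By induction, marked roles are empty in every model. Conversely, the closed sets that contain neither $\bot$ nor any $\exists Q$ with $Q$ marked form a supported family: $\exists P$ is witnessed by $e_P$ and $\mathsf{cl}(\{\exists P^-\})$. So we can decide in polynomial time whether a set is contained in a type, and hence whether it is a maximal type. The oracle is not needed, and completeness is in \textsc{coNP}.

\medskip\noindent\textbf{Lower bounds.}
Let $\T_0$ be a TBox without roles that uses a concept name $W$. Let $D=R@[\att{during}{:}[0,1]]$, $\Sigma_R=\{R@0,R@1,D\}$ and $\T=\T_0\cup\{\exists D\sqsubseteq W\}$. We claim that $\T$ is mergeable iff every maximal type of $\T_0$ contains $W$.

Edges that hold at just one of the times $0$ and $1$ can be added between any element and fresh elements. So every $\rho(s,t)$ contains $R@0$, $R@1$ and their inverses, and it is admissible iff it also contains $D$ and $D^-$. If every maximal type of $\T_0$ contains $W$, then every maximal type of $\T$ contains $\exists P$ for all roles $P$, and $\T$ is mergeable. If some maximal type of $\T_0$ omits $W$, it extends to some $s\in M$ that omits $W$, and hence $\exists D$. Then $\rho(s,s)$ is not admissible. This proves the claim.

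Let $\varphi$ be a 3-CNF with clauses $\ell_{k,0}\vee\ell_{k,1}\vee\ell_{k,2}$ for $1\leq k\leq n$. Take a concept name $L_\ell$ for each literal $\ell$. In both reductions, $\T_0$ contains $L_z\sqcap L_{\neg z}\sqsubseteq\bot$ for each variable $z$.

For \textsc{coNP}-hardness, add
\[
W\sqcap L_{\ell_{k,i}}\sqsubseteq C_k,\qquad C_k\sqsubseteq W,\qquad C_1\sqcap\dots\sqcap C_n\sqsubseteq\bot .
\]
A type without $W$ is a partial assignment. It is maximal iff it is total and satisfies $\varphi$. So $\T$ is complete iff $\varphi$ is unsatisfiable.

For $\Pi^p_2$-hardness, given $\forall X\exists Y\varphi$, add instead
\[
W\sqsubseteq C_k@\btw{0,2},\qquad C_k@i\sqsubseteq L_{\ell_{k,i}},\qquad C_k@i\sqsubseteq W,
\]
and $L_\ell\sqsubseteq W$ for each literal $\ell$ over $Y$. A type without $W$ is a partial assignment to $X$. It is maximal iff it is total and has no extension satisfying $\varphi$. So $\T$ is complete iff $\forall X\exists Y\varphi$ is true.\qed

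\section{Proof of Theorem~\ref{thm:nexp}}

By Lemma~\ref{lem:circ}, the types form the largest supported family. It can be computed in exponential time by repeatedly deleting sets that violate the definition. We then compute $M$ and $\rho$, check mergeability, and guess and check the order. By Theorem~\ref{thm:order}, this gives the upper bound. The lower bound takes three steps.

\medskip\noindent\textbf{Periodic constraints.}
Consider Boolean variables that have a value at each position $0,\dots,N-1$. A constraint consists of an interval $I$ of positions, literals $\ell_0,\ell_1,\ell_2$ and shifts $d_0,d_1,d_2$ that stay within the positions. It requires, for each $n\in I$, that the three values of $\ell_i$ at $n+d_i$ are not all equal. Numbers are written in binary.

Solvability of a list of constraints is \textsc{NExpTime}-hard. Indeed, write the Cook--Levin tableau of an exponential-time computation row after row, with separators, as one word. It is described by polynomially many clauses, each repeated over an interval of positions. The usual local replacements turn these into not-all-equal clauses with three literals. They use a variable $F$ for ``false'', which is kept constant by the constraint on $F$ at $n$ and two copies of $\neg F$ at $n+1$.

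\medskip\noindent\textbf{Increasing injections.}
Take as letters all literals, and three letters $c_0,c_1,c_2$ for each constraint $c$, with indices modulo~$3$. For each $c$ and $i$, define a partial injection on pairs of a position and a letter by
\[
f_{c,i}(n,c_i)=(n+d_i,\ell_i),\qquad f_{c,i}(n,c_{i+1})=(n+d_i,\neg\ell_i)\qquad(n\in I).
\]
We claim that the constraints are solvable iff some linear order makes all these injections increasing.

Given such an order, let $\ell$ be true at $n$ iff $(n,\ell)>(n,\neg\ell)$. Then $\ell_i$ is true at $n+d_i$ iff $(n,c_i)>(n,c_{i+1})$. By transitivity, the three values are not all equal. Given a solution, the comparisons prescribed by these two equivalences have no cycle at any position. Extend them to a linear order at each position, and order pairs by position first. Every $f_{c,i}$ is then increasing.

\medskip\noindent\textbf{The TBox.}
Encode the pairs by bit strings of a common length $p$. Unused strings are in no injection, so they do not affect the claim. The graph of each injection $f$ is recognized by a polynomial-size circuit of NAND gates with inputs $x_1,\dots,x_p,y_1,\dots,y_p$.

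Take concept names $B_{i,0}$ and $B_{i,1}$, with $B_{i,0}\sqcap B_{i,1}\sqsubseteq\bot$, for $1\leq i\leq p$. For each $f$, take a role name $F$, and a role name $F_g$ for each input or gate $g$ of its circuit. For all $a,b\in\{0,1\}$, add
\begin{gather*}
F\sqsubseteq F_g@\btw{0,1},\qquad F_g@b\sqsubseteq F,\qquad F_g@0\sqcap F_g@1\sqsubseteq\bot,\\
\exists F_{x_i}@b\sqsubseteq B_{i,b},\qquad \exists(F_{y_i}@b)^-\sqsubseteq B_{i,b},\qquad F_{\mathrm{out}}@0\sqsubseteq\bot,\\
F_{g'}@a\sqcap F_{g''}@b\sqsubseteq F_g@(1-ab)\quad\text{if the gate $g$ has inputs $g',g''$.}
\end{gather*}
Let $\Sigma$ consist of the annotated names used.

This TBox has a model $\mathcal N$ on $\{0,1\}^p$. In it, $B_{i,b}$ records the $i$-th bit, $F$ is the graph of $f$, and the trace for $F_g$ of $(u,f(u))$ contains just the value of $g$.

In any model, an edge in one of the roles for $f$ joins two elements with complete bit strings $u$ and $f(u)$, and carries the correct gate values. So sending each element to a string that extends its bits is a homomorphism to $\mathcal N$. The types of $\mathcal N$ are pairwise incomparable, and hence they are exactly the maximal types. Applying the homomorphism to $\J_M$, and~\eqref{eq:hom} to $\mathcal N$, gives $\rho(\tp(u),\tp(v))=\tp(u,v)$.

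Thus the TBox is mergeable, $F^M$ is the graph of $f$, and every other member of $\Sigma_R$ is a subset of such a graph. The graph of an injection is max-closed iff the injection is increasing, and in that case all its subsets are max-closed. By Theorem~\ref{thm:order}, the TBox is robustly complete iff the constraints are solvable.\qed

\section{Proof of Theorem~\ref{thm:undec}}

The following problem is undecidable~\cite{Paz,Rote}. Given column-stochastic rational $d\times d$ matrices $H_1,\dots,H_r$, a rational probability vector $u$, a rational vector $w$ and a rational number $\lambda$, is there a product $H$ of the matrices with $w^{\top}Hu\geq\lambda$? We construct a TBox $\T$ that is complete iff there is none.

Let $n=2d+1$, and let $e_0,\dots,e_n$ be the unit vectors of $\RR^{n+1}$. Let $D$ be their convex hull, and call $\conv(e_1,\dots,e_n)$ the \emph{base}. A non-zero non-negative combination of the $e_i$ stands for its multiple in $D$. To make a name $X$ \emph{rigid} is to add $X@i\sqsubseteq X@j$ for all $i,j\in\{0,1,2\}$.

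We build $\T$ together with an ABox $\A_0$ on individuals $a_0,\dots,a_n$ and an intended interpretation $\eta_0$. We set $\eta_0(a_i)=e_i$, and all traces outside $D$ are empty. For a convex model $\eta$ of $\T\cup\A_0$, let $\pi$ be the affine map on $D$ with $\pi(e_i)=\eta(a_i)$. A concept snapshot $X$ \emph{defines} a set $K\subseteq D$ if $\eta_0(X)=K$, and $\pi(K)\subseteq\eta(X)$ for every such $\eta$. Each use of a step below introduces fresh names.

\medskip\noindent\textbf{Step 1: vertices, hulls and intersections.}
A rigid name $X$ with the assertion $X(a_i)$ defines $\{e_i\}$. Let $X$ and $Y$ define $K$ and $K'$. A rigid name $Z$ with $X\sqsubseteq Z$ and $Y\sqsubseteq Z$ defines $\conv(K\cup K')$. A rigid name $Z$ with $X\sqcap Y\sqsubseteq Z$ defines $K\cap K'$. In each case, $\eta_0$ interprets the new name by the stated set.

\medskip\noindent\textbf{Step 2: midpoints.}
For $1\leq i\leq n$, let $m_i$ be the midpoint of $[e_0,e_i]$. Add a copy of Example~\ref{ex:sign} with names $W^i,U^i,C^i$. Make $W^i$ rigid, and assert $W^i(a_0,a_i)$ and $W^i(a_i,a_0)$.

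In $\eta_0$, the three snapshots of $C^i$ are $[e_0,m_i)$, $\{m_i\}$ and $(m_i,e_i]$. The role $W^i$ relates each $x\in[e_0,e_i]$ to its mirror image in $m_i$, and $U^i@k$ is the part of $W^i$ with $x$ in $C^i@k$. The new axioms hold in $\eta_0$.

In $\eta$, convexity gives a $W^i$-loop at $\pi(m_i)$. It cannot belong to $U^i@0$ or $U^i@2$, since $C^i@0$ and $C^i@2$ are disjoint. So it belongs to $U^i@1$, and $C^i@1$ defines $\{m_i\}$.

\medskip\noindent\textbf{Step 3: extending a segment.}
Let $X$, $Y$ and $Z$ define a point $x$, a point $y$ and a segment $[b,b']$, where $x$ is not on the line through $b$ and $b'$. Suppose that $q\in(b,b')$ and that $y$ lies strictly between $x$ and $q$. Take a name $C$ and rigid names $L_0,L_2$, and add, for $k\in\{0,2\}$,
\[
Z\sqsubseteq C@\btw{0,2},\qquad C@k\sqsubseteq L_k,\qquad X\sqsubseteq L_k,\qquad L_k\sqcap Y\sqsubseteq\bot .
\]
In $\eta_0$, the snapshots of $C$ are $[b,q)$, $\{q\}$ and $(q,b']$, and $L_k$ is the convex hull of $x$ and $C@k$. Neither hull contains $y$, so the new axioms hold.

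In $\eta$, the point $\pi(q)$ lies in some snapshot of $C$. If it were in $C@k$ with $k\neq1$, then $L_k$ would contain $\pi(q)$ and $\pi(x)$, and hence $\pi(y)$. This is excluded, so $C@1$ defines $\{q\}$.

\medskip\noindent\textbf{Step 4: rational polytopes.}
For distinct $i,j,k$ and $\alpha,\beta>0$, we have
\begin{align}
[e_i+\alpha e_k,\ e_j]\cap[e_j+\beta e_k,\ e_i]&=\{\beta e_i+\alpha e_j+\alpha\beta e_k\},\label{eq:mul}\\
[e_i+\alpha e_k,\ e_j+e_k]\cap[e_i+e_j,\ e_k]&=\{e_i+e_j+(\alpha+1)e_k\}.\label{eq:add}
\end{align}
Extending from $e_k$ through the point in~\eqref{eq:mul} gives $\beta e_i+\alpha e_j$. Extending from $e_j$ through the point in~\eqref{eq:add} gives $e_i+(\alpha+1)e_k$.

First use~\eqref{eq:mul} with $k=0$ and $\alpha=\beta=1$. This defines the midpoints of all edges of the base. All later constructions take place in the base, which has at least three vertices. By~\eqref{eq:add} and induction, we can define $e_i+\alpha e_k$ for every positive integer $\alpha$. By~\eqref{eq:mul}, we can then define every rational point on an edge of the base.

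A rational point $v$ in the relative interior of the base is the only common point of the polytopes
\[
\conv\bigl(\{v_1e_1+v_je_j\}\cup\{e_k\mid 2\leq k\leq n,\ k\neq j\}\bigr),\qquad 2\leq j\leq n .
\]
So every rational polytope in the relative interior of the base can be defined, effectively.

\medskip\noindent\textbf{Step 5: the automaton.}
Let $\Pi$ be the set of probability vectors in $\RR^d$. Consider the following rational polytopes in $\RR^{2d}$:
\begin{align*}
V&=\Pi\times\{0\}, & F_i&=\{(-x,2H_ix)\mid x\in\Pi\}, & O&=\{(u,0)\},\\
V'&=\{0\}\times\Pi, & F&=\{(2x,-x)\mid x\in\Pi\}, & G&=\{(x,0)\in V\mid w^{\top}x\geq\lambda\}.
\end{align*}
Identify $\RR^{2d}$ with the affine hull of the base, by a rational affine map that puts all these polytopes in the relative interior of the base. Define them by Step~4, and denote the defining names by the same letters. (If $G$ is empty, a fresh rigid name defines it.) With rigid names $X,Y_i,Z$, add
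\begin{gather*}
O\sqsubseteq X,\qquad X\sqsubseteq Y_i,\qquad F_i\sqsubseteq Y_i,\qquad Y_i\sqcap V'\sqsubseteq Z,\\
F\sqsubseteq Z,\qquad Z\sqcap V\sqsubseteq X,\qquad X\sqcap G\sqsubseteq\bot .
\end{gather*}
Let $K$ be the convex hull of all vectors $Hu$, where $H$ ranges over products of the matrices, including the empty product. Set
\[
\eta_0(X)=K\times\{0\},\quad \eta_0(Y_i)=\conv(\eta_0(X)\cup F_i),\quad \eta_0(Z)=\conv((\{0\}\times K)\cup F).
\]
For $x,y\in\Pi$, the point $\theta(y,0)+(1-\theta)(-x,2H_ix)$ has first block $0$ iff $\theta=\frac12$ and $x=y$. It then equals $(0,H_iy)$. Hence $\eta_0(Y_i)\cap V'=\{0\}\times H_iK$, which is contained in $\eta_0(Z)$. In the same way, $\eta_0(Z)\cap V=K\times\{0\}$. So $\eta_0$ satisfies the new axioms, except possibly $X\sqcap G\sqsubseteq\bot$.

\medskip\noindent\textbf{Step 6: anchors.}
The \emph{anchors} of $C^i@0$, $C^i@1$ and $C^i@2$ are $e_0$, $m_i$ and $e_i$, respectively. For each $C^i@k$, and each concept snapshot $B$ such that $\eta_0(B)$ does not contain the anchor of $C^i@k$, add $C^i@k\sqcap B\sqsubseteq\bot$. This is effective: the regions of Steps~1--4 are explicit, and those of Step~5 contain no anchor.

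These axioms hold in $\eta_0$ if every region that meets $[e_0,m_i)$ contains $e_0$, and every region that meets $(m_i,e_i]$ contains $e_i$. This is clear for subsets of the base, for $\{e_0\}$, and for the snapshots of the $C^j$. The remaining regions come from the first use of~\eqref{eq:mul}. They are the segments $[m_j,e_k]$, the points $e_0+e_j+e_k$, and the hulls $L_0,L_2$. Each of them either contains the edge $[e_0,e_i]$, or meets it in at most one point, which is an anchor. The construction is now finished.

\medskip\noindent\textbf{If some product reaches $\lambda$, then $\T$ is not complete.}
No axiom has $\exists P$ on its right-hand side, so the axioms are preserved by restricting the domain. No vertex of $D$ lies in $G$. Hence the restriction of $\eta_0$ to $\{e_0,\dots,e_n\}$ is a model of $\T\cup\A_0$, and $\A_0$ is consistent with $\T$.

Suppose that $\eta$ is a convex model of $\T\cup\A_0$, and let $x\in\Pi$ satisfy $\pi(x,0)\in\eta(X)$. Taking the midpoint with $(-x,2H_ix)$ gives $\pi(0,H_ix)\in\eta(Z)$. Taking the midpoint with $(2H_ix,-H_ix)$ then gives $\pi(H_ix,0)\in\eta(X)$. By induction, $\pi(Hu,0)\in\eta(X)$ for every product $H$. A product that reaches $\lambda$ contradicts $X\sqcap G\sqsubseteq\bot$.

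\medskip\noindent\textbf{If no product reaches $\lambda$, then $\T$ is complete.}
Now $w^{\top}x<\lambda$ on all of $K$, so $\eta_0$ is a model of $\T$. Every annotated name is convex in $\eta_0$. Indeed, each name is either rigid with a convex region, or its snapshots are three consecutive pieces of a segment.

Let $\A$ be any ABox over annotated versions of the names of $\T$, and let $\I$ be a model of $\T\cup\A$. Call an individual \emph{anchored} if it belongs to some $C^i@k$ in $\I$, and place it at the anchor of $C^i@k$. By Step~6, every concept snapshot that holds of it in $\I$ holds at this anchor in $\eta_0$. The region of each $C^j@\ell$ contains no anchor but its own, so the position is well defined.

Suppose that a snapshot of $W^i$ or $U^i$ holds at a pair in $\I$. Then some $U^i@k$ holds there, so the two elements lie in $C^i@k$ and $C^i@(2-k)$. The pair of anchors of these two concepts lies in $\eta_0(U^i@k)$ and in every snapshot of $W^i$. Thus the placement preserves role snapshots, and an unanchored individual has no edges at all in $\I$.

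Let $b_1,\dots,b_p$ be the unanchored individuals of $\A$. Enlarge $D$ to a simplex $D'$ with $p$ new vertices, and place $b_j$ at the $j$-th new vertex. Keep $\eta_0$ on $D$. Give $x\in D'\setminus D$ the concept traces that $b_j$ has in $\I$, where $j$ is the largest index of a new vertex in the support of $x$. All other traces are empty.

Every new point has the type of some $b_j$ or the empty type, so the result is a model of $\T$. The role regions are unchanged. A point strictly between two points of $D'$ that are not both in $D$ has the concept traces of one of them. So every annotated concept name remains convex. Finally, the placement can only enlarge the traces of individuals and of their pairs. By monotonicity, $\A$ is satisfied.

The first direction used convexity only for annotated names occurring in $\T$, and the second established it for all annotated names. So the reduction is correct for both choices of $\Sigma$.\qed

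\end{document}
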